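# The Measurement Complexity of Kernel-Based Extremum Seeking under Tight Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based extremum seeking saves measurements by certifying decreases in cost from a norm bound and a hard error bound. We study how many measurements are needed to certify an $\varepsilon$-optimal input, separately for each cost function. We assume that transients can be waited out and that sensor errors are i.i.d. For hard certificates, we also assume that an error comes within $u$ of either end of a known range with probability of order $u^\beta$. For every continuous kernel, one scheme is within two logarithmic factors of every scheme that never errs on a ball of 17 times the radius, including schemes tailored to the true cost. For Matérn kernels of smoothness $\nu>1$ on a cube, and costs whose norm is at most a fixed fraction of the bound, we determine the optimal number of measurements up to constant factors. In that setting, a variant that may fail with small probability needs no knowledge of the error law, and is optimal up to logarithmic factors for every log-concave law. Finally, for $\nu>2$ and uniform errors, the locally minimax loss accumulated in $T$ measurements near a nondegenerate minimum with $n$ parameters is asymptotically of order $n^{3/2}\log T$. With Gaussian errors, a loss of order $\sqrt T$ is known to be unavoidable.

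## 1. Introduction

Extremum-seeking control (ESC) tunes the inputs of an unknown plant so as to minimize a steady-state cost. In its sampled-data form (Teel and Popović, 2001), the controller holds an input, waits for the transient to decay, and reads the output. Every reading takes time, and every reading taken away from the optimum also wastes performance.

Weekers, Saccon and van de Wouw (2025) reduce the number of readings by reusing data. They assume that the cost lies in a known ball of a reproducing kernel Hilbert space (RKHS) and that errors obey a known hard bound. Building on Scharnhorst et al. (2023), they test whether a step decreases every cost consistent with the data, and they measure only when this test fails. They analyze convergence to a neighborhood of the optimum and report a 40% saving in a simulation. The question behind their work remains open: how many measurements does a given plant require, and does a scheme based on such certificates come close to that number?

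Most existing answers concern Gaussian noise. For a Matérn kernel of smoothness $\nu$ and $n$ inputs, about $\varepsilon^{-2-n/\nu}$ readings are needed in the worst case (Scarlett et al., 2017). For smooth strongly convex costs the exponent is $\nu/(\nu-1)$ (Polyak and Tsybakov, 1990). The loss accumulated in $T$ readings is at least of order $n\sqrt T$, even for quadratics (Shamir, 2013); see Ma and Scarlett (2026) for general kernels. Bounds that depend on the individual cost are known for certified Lipschitz optimization, up to logarithmic factors (Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024). For smoother costs with Gaussian noise, such bounds have been matched under conditions on the level sets (Wang et al., 2019; see also Shekhar and Javidi, 2022).

Hard bounds can be more informative than averages. If the errors come close to their bounds, the set of consistent models contracts quickly (Bai et al., 1998; Li et al., 2024), and estimation can beat the usual square-root rate (Ibragimov and Has'minskii, 1981; Jirak et al., 2014). These results concern estimation. They do not say where an optimizer should measure or when it can stop.

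The main contribution of this work is a set of upper and lower bounds for global extremum seeking with i.i.d. sensor errors and transients that can be waited out. Except in the third item, the error bound is known and tight.

1. **Every kernel (Theorem 1).** On each cost, one scheme is within two logarithmic factors of every scheme that never errs on a ball of 17 times the radius. The constant depends on neither the kernel nor the dimension.
2. **Matérn kernels (Theorem 2).** For $\nu>1$ on a cube, and costs whose norm is at most a fixed fraction of the bound, an explicit sum gives the optimal number of readings up to constants. No enlargement of the ball and no condition on the level sets is needed.
3. **Schemes that may fail (Theorem 3).** In the same Matérn setting, one scheme that does not know the error law is optimal up to logarithmic factors for every log-concave law. For uniform errors, accepting a small failure probability saves at most a constant factor over hard certificates.
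4. **Accumulated loss (Theorem 4).** For $\nu>2$, a nondegenerate minimum and errors uniform on $[-\bar\delta,\bar\delta]$, the locally minimax loss is asymptotically $\bar\delta n^{3/2}\log T$, up to absolute constants.

Several ingredients are borrowed. Alternating between experiment design and elimination follows Fiez et al. (2019) and Camilleri et al. (2021). The rank-based intervals use the bands of Berk and Jones (1979) and a reverse data-processing argument (Pensia et al., 2024), in the spirit of the adaptive location estimators of Compton and Valiant (2025). Bounding information by accumulated loss is familiar from regular models (Keskin and Zeevi, 2014). Fisher information is infinite for the error laws in Theorem 4, so we replace it by an entropy argument based on log-concavity.

Section 2 formulates the problem and Section 3 presents the scheme. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. The longer proofs are in the appendices. We use the following notation.

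- $|\cdot|$ is the Euclidean norm, and $\|g\|$ is the RKHS norm of a function $g$.
- $g^*$ is the minimum of $g$ over the input set, and $\theta^*$ is a minimizer of the true cost $f$.
- $c$ and $C$ are positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem formulation

We first describe the plant and its readings, and then the classes of schemes to be compared.

### 2.1 Considered class of systems

The plant has inputs in a compact set $\Theta\subset\mathbb R^n$ and a steady-state input-output map $f$.

**Assumption 1.** The map $f$ belongs to the RKHS $\mathcal H$ of a continuous kernel $\kappa$ with $\kappa(\theta,\theta)\le1$. A bound $\Gamma\ge\|f\|$ is known.

**Assumption 2.** For reading $t$, the controller chooses an input $\theta_t\in\Theta$ and, through its waiting time, a tolerance $\tau_t>0$. It obtains
$$y_t=f(\theta_t)+d_t+w_t,\qquad |d_t|\le\tau_t. \tag{1}$$
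The transients $d_t$ are otherwise arbitrary. The sensor errors $w_t$ have a common law, and $w_t$ is independent of the past, of $\theta_t$ and of $d_t$.

**Assumption 3.** A bound $\bar\delta\ge|w_t|$ is known. There are $a_1,a_2,\beta>0$ such that, for both signs,
$$a_1(u/\bar\delta)^\beta\le\mathbb P(\pm w_t\ge\bar\delta-u)\le a_2(u/\bar\delta)^\beta,\qquad 0<u\le\bar\delta. \tag{2}$$

Taking $u=\bar\delta$ shows that $2a_2\ge1$. The model examples are the densities
$$p_\beta(w)\propto(\bar\delta^2-w^2)^{\beta-1},\qquad |w|<\bar\delta. \tag{3}$$
The case $\beta=1$ is the uniform error of a subtractively dithered quantizer. The case $\beta=1/2$ is a sinusoidal ripple read at a random phase.

**Remark 1.** In Weekers et al. (2025), the error is the transient, which their plant assumptions make arbitrarily small by waiting. We keep that mechanism and add a sensor error that waiting cannot remove. We do not require their condition that all stationary points be global minimizers. Assumption 3 requires $\bar\delta$ to be tight. Theorem 3 dispenses with this assumption.

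### 2.2 Problem formulation

Fix $0<\varepsilon\le\Gamma$. An input $z$ is *$\varepsilon$-optimal* for $g$ if $g(z)\le g^*+\varepsilon$. A *scheme* chooses its inputs measurably from a random seed and earlier readings. It may stop and return an input.

**Definition 1.** A scheme

1. is *guaranteed for radius $\Gamma'$* if every input it returns is $\varepsilon$-optimal, for all costs of norm at most $\Gamma'$, all seeds and all error sequences in $[-\bar\delta,\bar\delta]$;
2. is *$\rho$-correct* for a given error law if, for every cost of norm at most $\Gamma$, it returns an input that is not $\varepsilon$-optimal with probability at most $\rho$;
3. has *budget $m$ on $f$*, for an integer $m\ge1$, if on $f$ it stops within $m$ readings with probability at least $1/2$.

A competing scheme may be designed with $f$ and the error law in hand, provided that it remains valid for the other costs. By Markov's inequality, lower bounds on budgets also bound expected numbers of readings. We also study the loss
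$$L_T(f):=\mathbb E\sum_{t=1}^T\big(f(\theta_t)-f^*\big). \tag{4}$$

Competitors are always given the advantage that $d_t=0$. The bounds and guarantees for our own schemes hold for all transients allowed by (1).

## 3. Extremum seeking using certified intervals

The scheme has three parts: converting readings into intervals, certifying decreases from these intervals, and choosing where to measure next.

### 3.1 From readings to intervals

Suppose that $f(\theta)$ is wanted to accuracy $u$. The *range-based hold* keeps the input at $\theta$, takes $\tau=u/8$, and reads until the interval
$$\big[\max_t y_t-\bar\delta-\tau,\ \min_t y_t+\bar\delta+\tau\big] \tag{5}$$
has length at most $u$. The extrema are over the readings of this hold. Define
$$q_\beta(u):=\max\{1,(\bar\delta/u)^\beta\}.$$

**Lemma 1.** Under Assumptions 2 and 3, the interval (5) always contains $f(\theta)$. Given the past, the expected number of readings is at most $2\cdot4^\beta q_\beta(u)/a_1$.

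*Proof.* Containment follows from (1). The length is at most $2\bar\delta-(\max w_t-\min w_t)+u/2$. The hold therefore ends once an error has come within $u/4$ of each end of the range. By (2), each of the two geometric waiting times has mean at most $4^\beta q_\beta(u)/a_1$. ∎

When the error law is unknown, the *rank-based hold* estimates $f(\theta)-f(\theta_{\rm r})$ for a fixed reference input $\theta_{\rm r}$. Let $\phi(a):=\arcsin\sqrt a$ and $\tau:=u/10$. In its $i$-th call, the hold tries $m=1,2,4,\dots$ in turn. It takes $m$ fresh readings at each of $\theta$ and $\theta_{\rm r}$, with empirical distribution functions $\widehat F$ and $\widehat F_{\rm r}$. With $x:=\sqrt{m^{-1}\log(16m^2i^2/\rho)}$, it accepts a number $D$ if, for all $y$,
$$\phi\big(\widehat F(y+D-2\tau)\big)-2x\le\phi\big(\widehat F_{\rm r}(y)\big)\le\phi\big(\widehat F(y+D+2\tau)\big)+2x. \tag{6}$$
It stops when all accepted numbers lie in a closed interval of length $u$, and returns that interval.

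### 3.2 Certifying a decrease in cost

Let $\mathcal G$ be the set of functions of norm at most $\Gamma$ that agree with all intervals obtained so far. Define
$$\bar b(z,\theta):=\max_{g\in\mathcal G}\big(g(z)-g(\theta)\big),\qquad M:=\{\theta\in\Theta:\bar b(z,\theta)\ge0\ \text{for all }z\in\Theta\}. \tag{7}$$
Each value $\bar b(z,\theta)$ is given by a second-order cone program of the type in Weekers et al. (2025). The set $M$ consists of the inputs from which no decrease can be certified. It shrinks as data are added, and it contains every minimizer of every $g\in\mathcal G$.

A *design* is a finite list of pairs $(\theta_i,v_i)$ of inputs and positive accuracies.

**Algorithm 1.** Start with no data. For $j=0,1,2,\dots$:

1. Let $M_j$ be the current set $M$, and choose a design as in Section 3.3.
2. For each pair $(\theta_i,v_i)$, use a hold to obtain an interval of length at most $v_i$. Update $\mathcal G$, and give up if it is empty.
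3. If some $z\in\Theta$ satisfies $\bar b(z,\theta)\le\varepsilon$ for all $\theta\in\Theta$, return $z$.

Unless stated otherwise, the holds are range-based. Then $f\in\mathcal G$ at all times, so the algorithm is guaranteed for radius $\Gamma$. Only the intervals need to be stored.

### 3.3 Choosing the designs

**Cheapest designs.** Let $q\ge1$ be a nonincreasing function, and call $\sum_iq(v_i)$ the *price* of a design. Put $\varepsilon_j:=2^{1-j}\Gamma$. A design is admissible in round $j$ if
$$\|h\|\le2\Gamma,\quad |h(\theta_i)|\le v_i\ \ \forall i\quad\Longrightarrow\quad|h(\theta)-h(z)|\le\varepsilon_{j+1}\ \ \forall\theta,z\in M_j. \tag{8}$$
Such designs exist because $\Theta$ is compact and $\kappa$ is continuous. We choose one whose price is at most twice the infimum.

**Dyadic designs.** An explicit choice is available in the following setting.

**Assumption 4.** The input set is $\Theta=[0,1]^n$, and $\kappa$ is a Matérn kernel of smoothness $\nu>1$. Thus $\mathcal H$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm.

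A *level-$j$ cube* is a closed dyadic subcube of $\Theta$ with side $2^{-j}$. Its *stencil* is the equispaced tensor grid with $\lfloor\nu\rfloor+1$ points per axis. In round $j$, the dyadic design consists of the stencils of all level-$j$ cubes within distance $2^{-j}$ of $M_j$, each point with accuracy
$$u_j:=\Gamma2^{-\nu j}.$$
This choice uses none of $\beta$, $a_1$ and $a_2$.

## 4. Measurement complexity of kernel-based extremum seeking

We begin with arbitrary kernels. Call a design a *certificate for $f$* if a single input is $\varepsilon$-optimal for every $g$ with $\|g\|\le17\Gamma$ and $|g(\theta_i)-f(\theta_i)|\le v_i$ for all $i$. Let $N$ be the number of readings taken by Algorithm 1.

**Theorem 1.** Suppose Assumption 1 holds. Run Algorithm 1 with cheapest designs, and let $\ell:=\lceil\log_2(2\Gamma/\varepsilon)\rceil$.

(i) If all intervals are correct, then for every certificate $\{(\theta_i,v_i)\}$ for $f$, the total price of the designs used is at most $2\ell\sum_iq(v_i/8)$.

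(ii) Suppose Assumptions 2 and 3 also hold, and take $q=q_\beta$. If some scheme guaranteed for radius $17\Gamma$ has budget $m$ on $f$, then
$$\mathbb EN\le C\,\ell\,m\log(2m),$$
where $C$ depends only on $a_1$, $a_2$ and $\beta$.

*Proof.* See Appendix A. ∎

**Remark 2.** Part (i) also covers the setting of Weekers et al. (2025), where there is no sensor error. The price counts experiments when $q\equiv1$, and time when $q(v)$ is the waiting time for accuracy $v$.

The factor 17 cannot be replaced by 1 in part (i). Take the identity kernel on a large finite set, $f=-\Gamma\kappa(\cdot,\theta^*)$ and $\varepsilon=\Gamma/2$. One accurate experiment at $\theta^*$ certifies optimality for radius $\Gamma$. However, finding $\theta^*$ requires searching nearly the whole set in the worst case.

For Matérn kernels, the complexity is determined by two features of $f$. The first is the number $P_j(f)$ of level-$j$ cubes that meet $\{\theta\in\Theta:f(\theta)\le f^*+u_j\}$. The second is the smallest integer $J=J(f,\varepsilon)\ge0$ for which some $z\in\Theta$ satisfies
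$$f(z)-f(\theta)+u_J\min\{1,2^J|\theta-z|\}\le\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{9}$$
Thus $P_j$ counts the regions still in contention at level $j$, and $J$ is the level at which the remaining uncertainty no longer affects the answer. If $u_j\le\varepsilon$, then $z=\theta^*$ satisfies (9) at level $j$, so $J$ is finite. Define
$$S_q(f,\varepsilon):=\sum_{j=0}^{J(f,\varepsilon)}P_j(f)\,q(u_j). \tag{10}$$

**Theorem 2.** Suppose Assumptions 1–4 hold, and fix $\lambda\in(0,1)$. There are constants $c,C>0$, depending only on $n,\kappa,\Gamma,\lambda$ and the error law, such that the following statements hold whenever $\|f\|\le\lambda\Gamma$ and $0<\varepsilon\le\Gamma$.

(i) Algorithm 1 with dyadic designs satisfies $\mathbb EN\le C\,S_{q_\beta}(f,\varepsilon)$.

(ii) If a scheme guaranteed for radius $\Gamma$ has budget $m$ on $f$, then $m\ge c\,S_{q_\beta}(f,\varepsilon)$.

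*Proof.* See Appendix B. ∎

For schemes that may fail, the price is set by the Hellinger modulus of the error density $p$,
$$H(u):=\sup_{|v|\le u}\int\Big(\sqrt{p(y)}-\sqrt{p(y-v)}\Big)^2dy. \tag{11}$$

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold, $\|f\|\le\lambda\Gamma$ with $\lambda\in(0,1)$, and $0<\rho\le1/(80n)$. Let the error density be log-concave or one of the densities (3). The following statements hold with constants depending only on $n,\kappa,\Gamma,\lambda$ and this density.

(i) If a $\rho$-correct scheme has budget $m$ on $f$, then $m\ge c\,S_{1/H}(f,\varepsilon)$.

(ii) Algorithm 1 with dyadic designs and rank-based holds uses no information about the error law and is $\rho$-correct. With probability at least $1-\rho$, it returns an input after
$$N\le C\,S_{1/H}(f,\varepsilon)\,\log^2\frac{2\Gamma}{\rho\varepsilon}$$
readings.

(iii) For the density $p_\beta$ with $\beta\ne2$, one has $1/H\asymp q_{\min\{\beta,2\}}$.

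*Proof.* See Appendix C. ∎

**Remark 3.** For the densities (3), Theorems 2 and 3 show when a hard guarantee is affordable. If $\beta<2$, Algorithm 1 never errs and is still within a constant factor of every $\rho$-correct scheme. If $\beta>2$, a hard guarantee costs a power of $1/\varepsilon$ on both examples of Section 5. The log-concave laws in Theorem 3 include Gaussian errors, uniform errors of unknown range, and independent sums of the two.

We finally turn to the loss (4). Call $f$ *nondegenerate* if its minimizer is unique, lies in the interior of $\Theta$, and has a positive definite Hessian. Define
$$\Lambda_\beta(T):=\begin{cases}\bar\delta\,n^{3/2}\log T,&\beta=1,\\ \bar\delta\,n^{1/2+1/\beta}\,T^{1-1/\beta},&1<\beta<2.\end{cases} \tag{12}$$

**Theorem 4.** Suppose Assumptions 1–4 hold with $\nu>2$ and error density $p_\beta$, where $0<\beta<2$. Let $f$ be nondegenerate with $\|f\|<\Gamma$. Let $\mathcal U$ be any sufficiently small ball in $\mathcal H$ centered at $f$.

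(i) There is a scheme, depending only on $\kappa$, $\Gamma$ and $\bar\delta$, for which $\sup_{g\in\mathcal U}L_T(g)$ is bounded in $T$ if $\beta<1$. If $1\le\beta<2$, it satisfies
$$\limsup_{T\to\infty}\ \sup_{g\in\mathcal U}\frac{L_T(g)}{\Lambda_\beta(T)}\le C_\beta.$$

(ii) If $1\le\beta<2$, then
$$\liminf_{T\to\infty}\ \inf_{\text{schemes}}\ \sup_{g\in\mathcal U}\frac{L_T(g)}{\Lambda_\beta(T)}\ge c_\beta.$$

The positive constants $c_\beta$ and $C_\beta$ depend only on $\beta$.

*Proof.* See Appendix D. ∎

**Remark 4.** Suppose that tolerance $\tau$ requires a waiting time $O(1+\log(\Gamma/\tau))$, as for exponentially stable plants. A range-based hold in round $j$ of the dyadic scheme then waits $O(j+1)=O(q_\beta(u_j))$ time units. At a fixed sampling period, Theorem 2(i) therefore also bounds the total experiment time.

## 5. Examples

We evaluate (10) analytically in two cases, as $\varepsilon\to0$.

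**A flat cost.** For $f=0$, we have $P_j=2^{nj}$ and $u_J\asymp\varepsilon$. No cost has larger values of $P_j$ or a smaller order of $u_J$, so this is the worst case.

**A nondegenerate cost, with $\nu>2$.** The level set defining $P_j$ has diameter $O(2^{-\nu j/2})$, so $P_j=O(1)$. By quadratic growth, $z=\theta^*$ satisfies (9) at level $j$ once $2^ju_j\le c\sqrt\varepsilon$.

Conversely, any $z$ satisfying (9) is within $C\sqrt\varepsilon$ of $\theta^*$. Testing (9) at distance $\sqrt\varepsilon$ from $z$ gives $u_J\min\{1,2^J\sqrt\varepsilon\}\le C\varepsilon$. Since $\nu>2$, either value of the minimum gives $2^Ju_J\le C\sqrt\varepsilon$. Hence $2^{-(\nu-1)J}\asymp\sqrt\varepsilon$.

The optimal numbers of readings have the following orders.

| Cost | Guaranteed, exponent $\beta$ | Uniform errors, guaranteed or $\rho$-correct | Gaussian errors, up to logarithms |
|---|---|---|---|
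| Flat | $\varepsilon^{-\beta-n/\nu}$ | $\varepsilon^{-1-n/\nu}$ | $\varepsilon^{-2-n/\nu}$ |
| Nondegenerate | $\varepsilon^{-\beta\nu/(2\nu-2)}$ | $\varepsilon^{-\nu/(2\nu-2)}$ | $\varepsilon^{-\nu/(\nu-1)}$ |

The last column recovers the exponents of Scarlett et al. (2017) and of Polyak and Tsybakov (1990) from one formula. On a nondegenerate cost, uniform errors halve the exponent.

The simulated plant of Weekers et al. (2025) has a Gaussian bump as its steady-state map. This map lies in every Matérn space and is nondegenerate on a square around its minimizer. The second row and Theorem 4 therefore apply to it for every $\nu>2$, with a suitable $\Gamma$.

## 6. Conclusion

With tight error bounds, kernel-based certificates lead to schemes whose number of measurements is close to optimal on each individual cost. For Matérn kernels with $\nu>1$ and costs inside a fixed fraction of the ball, the optimal number is (10), up to constants. With uniform errors and $\nu>2$, the loss near a nondegenerate minimum grows only logarithmically.

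For general kernels, our comparison is with guaranteed schemes, loses logarithmic factors, and uses an enlarged ball. We count measurements, and we make no claim that the cheapest designs or the set $M$ can be computed efficiently. Other open directions are correlated sensor errors, and attaining the loss (12) without knowing $\bar\delta$.

## Appendix A. Proof of Theorem 1

*Step 1: the number of rounds.* We claim that $f\le f^*+\varepsilon_j$ on $M_j$. For $j=0$ this follows from $|f|\le\Gamma$.

After round $j$, every $g\in\mathcal G$ gives a function $h=g-f$ satisfying the premise of (8). If $\theta\in M_{j+1}$, some such $g$ has $g(\theta)\le g(\theta^*)$. Both points lie in $M_j$, so $f(\theta)-f^*\le\varepsilon_{j+1}$.

Similarly, for every $g\in\mathcal G$ with minimizer $\theta_g\in M_j$, we have $g(\theta^*)-g(\theta_g)\le\varepsilon_{j+1}$. The stopping test thus succeeds once $\varepsilon_{j+1}\le\varepsilon$. There are at most $\ell$ rounds, and $\varepsilon_j>\varepsilon$ in each of them.

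*Step 2: a certificate gives admissible designs.* Take a certificate with associated input $z$. Let $\|h\|\le2\Gamma$ and $|h(\theta_i)|\le v_i/8$ for all $i$. Then $z$ is $\varepsilon$-optimal for both $f+8h$ and $f-8h$. For $\theta\in M_j$, this gives
$$8|h(z)-h(\theta)|\le\varepsilon+f(\theta)-f(z)\le2\varepsilon_j.$$
By the triangle inequality, the design $\{(\theta_i,v_i/8)\}$ satisfies (8) in every round. This proves (i).

*Step 3: a guaranteed scheme gives a certificate.* Consider a run of the competitor on $f$ that stops, and put $v_t:=\bar\delta-|w_t|$, which is positive almost surely. Suppose that $|g(\theta_t)-f(\theta_t)|\le v_t$ for all its readings. Then the same run occurs on $g$ with errors in $[-\bar\delta,\bar\delta]$. Hence $\{(\theta_t,v_t)\}$ is a certificate.

By (2), $\mathbb P(q_\beta(v_t)>s)\le2a_2/s$ for $s\ge1$. With probability at least $4/5$, the first $m$ prices are therefore all at most $10a_2m$. Moreover,
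$$\mathbb E\sum_{t=1}^m\min\{q_\beta(v_t),10a_2m\}\le m\big(1+2a_2\log(10a_2m)\big).$$
With probability at least $4/5$, this sum is at most five times the right-hand side.

Since $1/2+1/5+1/5<1$, some run has both properties and stops within $m$ readings. Its certificate has price at most $Cm\log(2m)$. Part (ii) now follows from (i), Lemma 1 and $q_\beta(v/8)\le8^\beta q_\beta(v)$.

## Appendix B. Proof of Theorem 2

Steps 1 and 2 prove the upper bound, and Steps 3–5 prove the lower bound. We write $q=q_\beta$. This function is nonincreasing and satisfies
$$q(u/2)\le Cq(u),\qquad\sum_{i=0}^jq(u_i)\le Cq(u_j). \tag{B.1}$$

*Step 1: a sampling inequality.* The following estimate is of a standard type (Wendland and Rieger, 2005). Suppose that $\|h\|\le2\Gamma$ and that $|h-a|\le u_j$ on the stencil of a level-$j$ cube, for some constant $a$. Then, on that cube,
$$|D^k(h-a)|\le C_1u_j2^{kj}\qquad\text{for all integers }0\le k<\nu. \tag{B.2}$$

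To prove it, split $h$ at Fourier frequency $2^j$ and apply Cauchy–Schwarz to each part. The derivatives of order $k<\nu$ of the high-frequency part are bounded by $Cu_j2^{kj}$. Those of order $k=\lfloor\nu\rfloor+1$ of the low-frequency part obey the same bound.

Let $P$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ of the low-frequency part at the center of the cube. Then $|D^k(h-P)|\le Cu_j2^{kj}$ on the cube for $k<\nu$. In particular, $|P-a|\le Cu_j$ on the stencil. The stencil determines polynomials of this degree, so equivalence of norms and scaling give (B.2).

*Step 2: the upper bound.* Let $U_j$ be the set of inputs within distance $2^{-j}$ of $M_j$. After round $j$, (B.2) holds on $U_j$ for every $h=g-f$ with $g\in\mathcal G$, with the same constant $a=0$ on all cubes. Consequently,
$$|h(\theta)-h(z)|\le2C_1u_j\min\{1,2^j|\theta-z|\},\qquad\theta\in M_j,\ z\in U_j. \tag{B.3}$$
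Here we used that the segment from $\theta$ to $z$ lies in $U_j$ when $|\theta-z|\le2^{-j}$. As in Appendix A, it follows that
$$f\le f^*+2C_1u_j\quad\text{on }M_{j+1}. \tag{B.4}$$

Fix an integer $k\ge1$ with $2C_1\le\min\{2^{(\nu-1)k},2^{\nu(k-1)}\}$. We show that the algorithm stops by round $j=J+k$.

If $\varepsilon\ge2^{-k}u_J$, then $2C_1u_j\le\varepsilon$. By (B.3), the input $\theta^*$ passes the stopping test.

Otherwise, take $z$ from (9). Setting $\theta=\theta^*$ there gives $|z-\theta^*|<2^{-j}$, so $z\in U_j$. For $g\in\mathcal G$ with minimizer $\theta_g\in M_j$, (B.3) and (9) give
$$g(z)-g(\theta_g)\le f(z)-f(\theta_g)+u_J\min\{1,2^J|z-\theta_g|\}\le\varepsilon.$$
So $z$ passes the test.

For $j\ge k$, (B.4) shows that $f\le f^*+u_{j-k}$ on $M_j$. Round $j$ therefore uses at most $CP_{j-k}$ holds. The first $k$ rounds use at most $C$ holds. Lemma 1 and (B.1) now give (i).

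*Step 3: ruling out one alternative.* Cut the competitor off after $m$ readings, in which case it returns nothing. Let $N_B$ be its number of readings in a set $B$, and put $\alpha:=1/(4n+6)$. Probabilities refer to the cost $f$. We claim the following.

> **(T)** Let $h$ vanish outside $B$, with $|h|\le u$ and $\|h\|\le(1-\lambda)\Gamma$. Suppose that, with probability at least $\alpha$, the scheme returns an input that is not $\varepsilon$-optimal for $f+h$. Then $\mathbb EN_B\ge cq(u)$.

A guaranteed scheme can return such an input only if some reading is inconsistent with $f+h$. This requires a reading in $B$ with $|w_t|>\bar\delta-u$. Given the past, each reading has this property with probability at most $2a_2/q(u)$. Thus $\alpha\le2a_2\,\mathbb EN_B/q(u)$, which proves (T).

*Step 4: ruling out competing regions.* Fix a smooth function $0\le\chi\le1$ that equals 1 for $|x|\le1/2$ and vanishes for $|x|\ge1$. For any fixed smooth compactly supported $\psi$, scaling of the Sobolev norm gives
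$$\big\|\psi\big((\cdot-x)/r\big)\big\|\le C_\psi r^{-\nu},\qquad0<r\le1. \tag{B.5}$$
We will choose constants $R\ge1$ and $R'\ge2R$, and then $j_0$ with $R'2^{-j_0}\le1$. Levels $j\le j_0$ contribute at most $C$ to (10). Since $m\ge1$, we may assume that $J>j_0$. Minimality of $J$ then gives $\varepsilon<u_{J-1}=2^\nu u_J$.

For each cube counted by $P_j$, with $j_0\le j\le J$, choose a point $x$ in it with $f(x)\le f^*+u_j$. Associate with it the ball $B$ of center $x$ and radius $R2^{-j}$, the weight $q(u_j)$, and the perturbation
$$h_B:=-(1+2^\nu)u_j\,\chi\big((\cdot-x)/(R2^{-j})\big). \tag{B.6}$$
By (B.5), $\|h_B\|\le(1-\lambda)\Gamma$ if $R$ is large. Since $(f+h_B)(x)<f^*-\varepsilon$, no input outside $B$ is $\varepsilon$-optimal for $f+h_B$.

Go through the balls from smallest to largest, and keep each one that is disjoint from those already kept. A kept ball of level $j$ excludes at most $C$ balls at each level $i\le j$. By (B.1), the total weight $W$ of the kept balls satisfies
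$$W\ge c\sum_{j=j_0}^JP_jq(u_j).$$
The scheme returns an input with probability at least $1/2$. For all but at most one kept ball, it therefore returns an input outside that ball with probability at least $1/4$. Summing (T) over these disjoint balls gives
$$m\ge c\big(W-q(u_J)\big). \tag{B.7}$$

*Step 5: locating the optimum within one region.* It remains to show that $m\ge cq(u_J)$. Put $j:=J-1$, $\Psi_0:=\chi$ and $\Psi_i(x):=x_i\chi(x)$ for $1\le i\le n$. For $|x|\le1/2$ and every $x'$,
$$\min\{1,|x-x'|\}\le2\sum_{i=0}^n|\Psi_i(x)-\Psi_i(x')|. \tag{B.8}$$
If $\chi(x')\le1/2$, the term $i=0$ suffices. Otherwise, use the identity $\chi(x')(x-x')=(x-\chi(x')x')-(1-\chi(x'))x$.

Consider the $2n+2$ perturbations
$$\pm2(n+1)R'u_j\,\Psi_i\big((\cdot-\theta^*)/(R'2^{-j})\big).$$
By (B.5), their norms are at most $C\Gamma(R')^{1-\nu}$. Since $\nu>1$, this is at most $(1-\lambda)\Gamma$ for large $R'$. With $R'$ fixed, their amplitudes are at most $Cu_J$.

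Let $z\in\Theta$ satisfy $|z-\theta^*|\le R2^{-j}$. Since (9) fails at level $j$, some $\theta\in\Theta$ satisfies
$$f(z)-f(\theta)+u_j\min\{1,2^j|\theta-z|\}>\varepsilon.$$
By (B.8), one of the perturbations $h$ has $h(z)-h(\theta)\ge u_j\min\{1,2^j|\theta-z|\}$. So $z$ is not $\varepsilon$-optimal for $f+h$. All other inputs $z$ fail for the perturbation (B.6) of level $j$ centered at $\theta^*$.

Every possible output thus fails for one of $2n+3$ fixed perturbations. For one of them this happens with probability at least $\alpha$, and (T) gives $m\ge cq(u_J)$. Together with (B.7), this proves (ii).

## Appendix C. Proof of Theorem 3

*Step 1: properties of $H$.* The triangle inequality gives $H(2u)\le4H(u)$. For $p_\beta$ and small $u$, the points within $2u$ of the endpoints contribute $O(u^\beta)$ to (11). The remaining points contribute $O\big(u^2\int_u^{\bar\delta}x^{\beta-3}dx\big)$. Conversely, $H(u)\ge cu^\beta$ because the supports differ, and $H(u)\ge cu^2$ by the doubling inequality. This proves (iii).

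Now let $p$ be log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\int\sqrt{p(y)p(y-v)}\,dy=e^{-B(v)}$, with $B$ even and convex, and $B(v)\to B(0)=0$ as $v\to0$. It follows that $H(u)\asymp\min\{1,B(u)\}$ and $B(u/2)\le B(u)/2$. Thus $q=1/H$ satisfies (B.1) in all cases of the theorem.

*Step 2: the lower bound.* Steps 4 and 5 of Appendix B use only monotonicity of $q$, (B.1) and (T). It therefore suffices to prove (T) for $\rho$-correct schemes with $q=1/H$.

Let $k:=\lfloor2\,\mathbb EN_B/\alpha\rfloor$, and also abort the scheme before its $(k+1)$-th reading in $B$. By Markov's inequality, the event in (T) still has probability at least $\alpha/2$ under $f$. Under $f+h$, it has probability at most $\rho\le\alpha/8$.

Given the past, a reading in $B$ has Hellinger affinity at least $1-H(u)/2$ between the two costs. Any other reading has affinity 1. By backward induction over the at most $m$ readings, the two transcripts have affinity at least $(1-H(u)/2)^k$. Their squared Hellinger distance is thus at most $kH(u)$, and
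$$\alpha/8=\big(\sqrt{\alpha/2}-\sqrt{\alpha/8}\big)^2\le kH(u).$$
This gives $\mathbb EN_B\ge\alpha^2/(16H(u))$ and proves (i).

*Step 3: the rank-based hold.* Let $F$ be the error distribution function, and $F_m$ the empirical distribution function of $m$ errors. The binary relative entropy satisfies
$$\mathrm{kl}(a,b)\ge-2\log\cos\big(\phi(a)-\phi(b)\big)\ge\big(\phi(a)-\phi(b)\big)^2.$$
Applying the binomial Chernoff bound to both sides of each order statistic gives
$$\mathbb P\Big(\sup_y|\phi(F_m(y))-\phi(F(y))|>x\Big)\le2me^{-mx^2}.$$
Sum this over both samples, all $m=1,2,4,\dots$ and all calls $i$. The total is at most $\sum_i\rho/(2i^2)\le\rho$. We work on the event that none of these deviations occurs.

Write $\Phi:=\phi\circ F$. By (1),
$$\Phi\big(y-f(\theta)-\tau\big)-x\le\phi\big(\widehat F(y)\big)\le\Phi\big(y-f(\theta)+\tau\big)+x,$$
and the same holds at $\theta_{\rm r}$. Substitution in (6) shows that $D_0:=f(\theta)-f(\theta_{\rm r})$ is accepted. All intervals are therefore correct, so the scheme is $\rho$-correct.

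The same substitution shows that if some $D$ with $|D-D_0|\ge5\tau$ is accepted, then
$$K(\tau):=\sup_y\big(\Phi(y+\tau)-\Phi(y)\big)\le4x.$$
The call thus stops once $4x<K(\tau)$. It takes at most $CK(\tau)^{-2}\log\big(4i/(\rho K(\tau))\big)$ readings.

Step 2 of Appendix B applies with the common constant $a=h(\theta_{\rm r})$. It gives the same bounds on the numbers of rounds and holds. In particular, $\tau\ge c\varepsilon$ and $i\le C(\Gamma/\varepsilon)^{n/\nu}$. Subadditivity and monotonicity of $K$ give $K(\tau)\ge c\tau$ for $\tau\le\Gamma$. Each hold therefore takes at most
$$CK(\tau)^{-2}\log\frac{2\Gamma}{\rho\varepsilon} \tag{C.1}$$
readings.

*Step 4: comparing $K$ with $H$.* For $p_\beta$ with $\beta<1$, we have $K(\tau)^2\ge F(-\bar\delta+\tau)\ge cH(\tau)$. All other densities in the theorem are log-concave.

Let $P$ and $P'$ be shifts of the error law that differ by at most $\tau$, with densities $p$ and $p'$. Put $Y:=(1-\sqrt{p'/p})_+^2$ where $p>0$, and $Y:=0$ elsewhere. By log-concavity the likelihood ratio is monotone. So, for $0<s\le1$, the set $A=\{Y\ge s\}$ is a half-line up to null sets, and
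$$sP(A)\le\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2\le K(\tau)^2.$$
Consequently, $\mathbb E_PY\le\int_0^1\min\{1,K(\tau)^2/s\}\,ds$. Adding the same bound with $P$ and $P'$ exchanged gives
$$H(\tau)\le2K(\tau)^2\big(1+\log_+K(\tau)^{-2}\big).$$
Insert this into (C.1) and sum over the holds, using (B.1). This proves (ii).

## Appendix D. Proof of Theorem 4

Steps 1 and 2 construct the scheme. Steps 3–6 prove the lower bound.

*Step 1: certifying the local geometry.* Put $\gamma:=1/(8\sqrt n)$ and $|x|_Q:=|Q^{1/2}x|$. Run Algorithm 1 with dyadic designs and without its stopping test. Continue until there are $z_0$, $r_0>0$ and $Q\succ0$ such that

- the ellipsoid $E:=\{\theta:|\theta-z_0|_Q\le3r_0\}$ lies in $\Theta$;
- $M\subset\{\theta:|\theta-z_0|_Q\le r_0\}$;
- $(1-\gamma)Q\preceq\nabla^2g\preceq(1+\gamma)Q$ on $E$ for all $g\in\mathcal G$.

This happens within a deterministically bounded number of rounds. Indeed, after round $j$ take $z_0=\theta^*$, $Q=\nabla^2f(\theta^*)$ and $r_0=c_f2^{-j}$, with $c_f$ small enough that $E\subset U_j$. By (B.4) and quadratic growth, $M$ lies within distance $O(2^{-\nu j/2})=o(r_0)$ of $\theta^*$. By (B.2), $\nabla^2(g-f)=O(2^{-(\nu-2)j})$ on $E$.

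These estimates are uniform over true costs in a small ball $\mathcal U$, because $\mathcal H$ embeds in $C^{2,s}$ for some $s>0$. By Lemma 1, the expected loss of this stage is bounded. Also $r_0^2\le2\Gamma$, since the cost varies by at least $r_0^2$ on $E$.

*Step 2: the local stage.* Use coordinates in which $Q=I$, and put $r_k:=2^{-k}r_0$. Suppose that $|z_k-\theta^*|\le r_k$. Apply range-based holds with accuracy $r_k^2/(2\sqrt n)$ at the $2n$ points at distance $r_k$ from $z_k$ along the axes. These points lie in $E$. Let $\widehat g_k$ be the central-difference gradient formed from the midpoints of the intervals, and set $z_{k+1}:=z_k-\widehat g_k$.

The measurement error in $\widehat g_k$ is at most $r_k/4$. Its truncation error is at most $\sqrt n\gamma r_k/2=r_k/16$. Moreover, $|\nabla f(z_k)-(z_k-\theta^*)|\le r_k/8$. Hence $|z_{k+1}-\theta^*|\le r_{k+1}$.

Each reading in phase $k$ has excess cost at most $3r_k^2$. By Lemma 1, the expected loss of the phase is at most
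$$C_\beta\,n\,r_k^2\big(1+(\bar\delta\sqrt n/r_k^2)^\beta\big). \tag{D.1}$$
For $\beta<1$ this is summable. For $\beta\ge1$, sum (D.1) over the phases with $r_k^2>x$, and bound the loss of the other phases up to time $T$ by $3Tx$. Taking $x=1/T$ for $\beta=1$, and $x=\bar\delta\sqrt n\,(n/T)^{1/\beta}$ for $\beta>1$, proves (i).

*Step 3: the information in one reading.* From now on $1\le\beta<2$, so $p_\beta$ is log-concave, and $c,C$ depend only on $\beta$. Let $\mathrm{Ent}$ denote differential entropy. If $X$ is log-concave, independent of $w$, and has variance at most $s^2$, we claim that
$$\mathrm{Ent}(X+w)-\mathrm{Ent}(w)\le C(s/\bar\delta)^\beta. \tag{D.2}$$
Assume that $\bar\delta=1$ and $\mathbb EX=0$. For $s\ge1/2$, the claim follows from the Gaussian upper bound on entropy.

For $0<s<1/2$, let $V:=-\log p_\beta$. Let $\widetilde V$ equal $V$ on $|y|\le1-s$, and continue it linearly with slopes $\pm2/s$. This function is convex, and direct estimates give
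$$\int e^{-\widetilde V}\le1+Cs^\beta,\qquad\mathbb E\widetilde V(w)\le\mathrm{Ent}(w)+2\,\mathbb P(|w|>1-s)\le\mathrm{Ent}(w)+Cs^\beta.$$
The measure $\widetilde V''$ has total mass $4/s$. It has density at most $C(1-|y|)^{-2}$ on $|y|<1-s$, and atoms at $\pm(1-s)$. Also $p_\beta(y-x)\le C\big((1-|y|)^{\beta-1}+|x|^{\beta-1}\big)$ for $|y|<1$. Thus $G(x):=\mathbb E\widetilde V(x+w)$ satisfies
$$G''(x)=\int p_\beta(y-x)\,\widetilde V''(dy)\le C\big(s^{\beta-2}+|x|^{\beta-1}/s\big).$$
A centered log-concave variable satisfies $\mathbb E|X|^3\le Cs^3$ (Borell, 1974). Taylor's formula therefore gives $\mathbb EG(X)-G(0)\le Cs^\beta$. Gibbs' inequality, $\mathrm{Ent}(X+w)\le\mathbb EG(X)+\log\int e^{-\widetilde V}$, now proves (D.2).

*Step 4: a random tilt of the cost.* Use affine coordinates $x$ in which $\theta^*=0$ and $\nabla^2f(0)=I$. Choose $R\le1$ so small that

- the ball $|x|\le R$ lies in the input set, and $I/2\preceq\nabla^2f\preceq2I$ on it;
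- $f-f^*\ge R^2/16$ at all inputs with $|x|\ge R/2$.

Let $\zeta(x):=x\chi(x/R)$, and let $\psi\in\mathcal H$ equal 1 on the input set. Draw $(\xi,\xi_0)$ uniformly from $[-\eta,\eta]^n\times[-\eta,\eta]$, and put
$$g:=f-\xi^\top\zeta+\xi_0\psi.$$
Take $\eta\le R/(100n)$ small enough that $g\in\mathcal U$ always. It suffices to bound the average loss under this prior, so we may assume that the scheme is deterministic.

On $|x|\le R/2$, the function $g$ has a minimizer $x_\xi$ with $\nabla f(x_\xi)=\xi$. The map $\xi\mapsto x_\xi$ is 2-Lipschitz, and $|x_\xi|\le2|\xi|\le R/50$. On this ball, $g(x)-g(x_\xi)\ge|x-x_\xi|^2/4$. Outside it, $g(x)-g(x_\xi)\ge R^2/20$. Thus $x_\xi$ is the global minimizer, and
$$|\zeta(x)-x_\xi|^2\le21\,\big(g(x)-g^*\big)\quad\text{for every input }x.$$

Let $\zeta_t$ be the value of $\zeta$ at the $t$-th input, and put $\ell_t:=\mathbb E|\zeta_t-x_\xi|^2$. The average loss is at least $\sum_{t\le T}\ell_t/21$. Moreover, $\nabla f(\zeta_t)$ is an estimate of $\xi$ from the first $t-1$ readings, with mean square error at most $4\ell_t$.

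*Step 5: information at a given scale.* Let $0<\sigma\le\eta$, and let $Z$ be $\xi$ plus independent Gaussian noise of covariance $\sigma^2I$. Let $\Pi$ be the projection onto $[-\eta,\eta]^n$, and define
$$\bar x:=x_{\Pi Z},\qquad Z_0:=\xi_0-\xi^\top\bar x.$$
These variables are used only in the analysis. Note that $\mathbb E|\bar x-x_\xi|^2\le4n\sigma^2$.

Given $Z$, $Z_0$ and the earlier readings, reading $s$ equals a known number plus $-\xi^\top(\zeta_s-\bar x)+w_s$. The conditional density of $\xi$ is a Gaussian density of covariance $\sigma^2I$ times a log-concave function. Such a density has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976), and its linear images are log-concave. By (D.2), Jensen's inequality and the chain rule, the mutual information satisfies
$$I(\xi;y_1,\dots,y_{t-1}\mid Z,Z_0)\le C(\sigma/\bar\delta)^\beta\sum_{s<t}(\ell_s+n\sigma^2)^{\beta/2}. \tag{D.3}$$

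For a lower bound, note that
$$\mathrm{Ent}(\xi,Z,Z_0)=(n+1)\log(2\eta)+\tfrac n2\log(2\pi e\sigma^2).$$
Each coordinate of $(Z,Z_0)$ has second moment at most $2\eta^2$. Therefore
$$\mathrm{Ent}(\xi\mid Z,Z_0)\ge\tfrac n2\log(2\pi e\sigma^2)-n\log(\pi e).$$
After also conditioning on the readings, Step 4 bounds this entropy by $\frac n2\log(8\pi e\ell_t/n)$. Hence
$$I(\xi;y_1,\dots,y_{t-1}\mid Z,Z_0)\ge\frac n2\log\frac{n\sigma^2}{4\ell_t}-n\log(\pi e). \tag{D.4}$$
In particular, $\ell_t>0$.

*Step 6: summing over time.* Put $\ell_0:=n\eta^2/(4e^7)$. Suppose that $\ell_t<\ell_0$, and let $t'$ minimize $\ell_s$ over $1\le s\le t$. Apply (D.3) and (D.4) at time $t'$, with $n\sigma^2=4e^7\ell_{t'}$. The right-hand side of (D.4) is then at least $n$. Since $\ell_{t'}\le\ell_s$ for all $s\le t$, we obtain
$$\ell_t^{\beta/2}\sum_{s=1}^{t-1}\ell_s^{\beta/2}\ge\mu:=c\,\bar\delta^\beta n^{1+\beta/2}.$$

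Define $A_t:=\mu\ell_0^{-\beta/2}+\sum_{s=1}^{t-1}\ell_s^{\beta/2}$. Whether or not $\ell_t<\ell_0$, we have $\ell_t^{\beta/2}A_t\ge\mu$. It follows that $A_{t+1}^2\ge A_t^2+2\mu$, and so $A_{T+1}\ge\sqrt{2\mu T}$.

For $\beta=1$, this gives
$$\sum_{t=1}^T\ell_t\ge\mu\sum_{t=1}^T\frac{A_{t+1}-A_t}{A_t}\ge\mu\log\frac{A_{T+1}}{A_1}\ge\frac\mu2\log T-O(1).$$
For $1<\beta<2$, Jensen's inequality gives
$$\sum_{t=1}^T\ell_t\ge T\Big(\frac{A_{T+1}-A_1}{T}\Big)^{2/\beta}\ge(1-o(1))\,(2\mu)^{1/\beta}\,T^{1-1/\beta}.$$
The error terms do not depend on the scheme, because $A_1$ does not. Both bounds have the order (12), which proves (ii).
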